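# Stochastic Mirror Descent in Variationally Coherent Problems: Arbitrary Mirror Maps and the $n^{-1/3}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Mertikopoulos, Bambos, Boyd and Glynn proved that the last iterate of stochastic mirror descent (SMD) converges almost surely to the solution set of a variationally coherent problem. Their theorem requires square-summable step-sizes and a regularity property of the mirror map, which fails even for Euclidean projection onto a disc. We remove both requirements. For every strongly convex regularizer, and under a moment condition on the noise, SMD converges almost surely with any non-summable step-sizes $\gamma_n=o(n^{-1/3})$. This threshold is exact: among nonincreasing, non-summable schedules, these are the only ones that guarantee convergence for all coherent problems, all regularizers and all bounded martingale noise. The matching counterexample is a single finite-dimensional problem with the Euclidean regularizer. For $\gamma_n=n^{-a}$ with $0<a<1/3$, its noise can be generated by i.i.d. sampling from two continuously differentiable functions.

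## 1 Introduction

Mirror descent [9] and its lazy variant, dual averaging [10], are standard methods for constrained stochastic optimization. Their classical guarantees concern averaged iterates and rely on convexity. Zhou et al. [18] showed that the *last* iterate of the lazy method converges almost surely to the solution set under a much weaker condition, variational coherence. The journal version [19] relaxes that condition further and obtains convergence to a single minimizer, and [8] gives analogous results for games.

These theorems share two hypotheses. The first is $\sum_n\gamma_n^2<\infty$, which excludes the schedule $\gamma_n\propto n^{-1/2}$ used in the experiments of [18]. The second is *regularity* of the mirror map, also called reciprocity: the energy function of the analysis must be small whenever the iterate is near a solution. Given regularity, the ODE method can trade square summability for higher noise moments [3, 7]. But regularity is restrictive. Pauwels [12] proved that, for a continuous Legendre regularizer on a convex body, its Bregman form holds only if the body is a polytope.

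Recent work addresses neighboring questions. Nguyen et al. [11] study the trade-off between moments and step-sizes for stochastic approximation with a unique solution. Cauvin and Mertikopoulos [4] treat heavy-tailed SMD in convex problems, and Liu et al. [6] treat dual averaging in unconstrained non-convex ones. Without coherence, Anagnostides et al. [1] show that even the noiseless lazy dynamics can stay away from stationarity. We know of no result that determines which step-sizes suffice in coherent problems when the mirror map is arbitrary.

**Our Contributions.** We settle this question for nonincreasing schedules and bounded martingale noise.

- Theorem 4.2 proves almost sure convergence without regularity. It contains the main theorem of [18], and it also covers $\gamma_n=o(n^{-1/3})$.
- Theorem 4.4 gives one coherent problem on which every other nonincreasing, vanishing schedule fails almost surely for some bounded noise.

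The convergence proof uses two energy functions. The Fenchel coupling, which may be unbounded along the trajectory, limits the *duration* of excursions from the solution set. The objective itself limits their *height*. The counterexample shows that a large Fenchel coupling really can be spent on an excursion of fixed height.

## 2 Setup and Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact and convex. Our statements do not depend on the norm, so we use the Euclidean norm $|\cdot|$. The problem is

$$\text{minimize } g(x)\quad\text{subject to } x\in\mathcal X. \tag{Opt}$$

We write $g^*=\min g$, $\mathcal X^*=\arg\min g$ and $\|\nabla g\|_\infty=\max_{\mathcal X}|\nabla g|$.

**Assumption 1.** The function $g$ is differentiable, and $\nabla g$ is $L$-Lipschitz on $\mathcal X$.

### 2.1 Variational Coherence

**Definition 2.1** ([18]). (Opt) is *variationally coherent* if

$$\langle\nabla g(x),x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal X,\ x^*\in\mathcal X^*, \tag{VC}$$

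with equality exactly when $x\in\mathcal X^*$.

Our positive results need less. We call (Opt) *coherent at* $p\in\mathcal X^*$ if $\langle\nabla g(x),x-p\rangle$ is nonnegative on $\mathcal X$ and positive outside $\mathcal X^*$. This is the first of the two conditions that define weak coherence in [19]. Our counterexample satisfies Definition 2.1 in full.

### 2.2 Stochastic Mirror Descent

A *regularizer* is a continuous, $K$-strongly convex function $h:\mathcal X\to\mathbb R$. Its mirror map is $Q(y)=\arg\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\}$. From any $Y_1\in\mathbb R^d$, the method runs

$$X_n=Q(Y_n),\qquad Y_{n+1}=Y_n-\gamma_n\big(\nabla g(X_n)+U_n\big). \tag{SMD}$$

The step-sizes are deterministic and positive, with $\sum_n\gamma_n=\infty$. The noise $U_n$ is $\mathcal F_{n+1}$-measurable for a filtration $(\mathcal F_n)$, and $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$.

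**Assumption 2.** For some $q\ge2$ and $\sigma<\infty$, we have $\mathbb E_nU_n=0$ and $\mathbb E_n|U_n|^q\le\sigma^q$ for all $n$.

The *i.i.d. model* of [18, 19] is a special case with $q=2$. There, $g=\mathbb E\,G(\cdot\,;\xi)$ for a random $C^1$ function $G$ whose gradient has bounded second moments, and $U_n=\nabla G(X_n;\xi_n)-\nabla g(X_n)$ for i.i.d. samples $\xi_n$.

Put $S_n=\sum_{k\le n}\gamma_k^2$ and $\bar\gamma_n=\sup_{k\ge n}\gamma_k$.

**Assumption 3.** One of the following holds:

- **(S1)** $q>2$ and $\gamma_nS_n\to0$;
- **(S2)** $\sum_n\bar\gamma_n\gamma_n^2<\infty$.

Either condition forces $\gamma_n\to0$. If $\gamma_n=o(n^{-1/3})$, then $\gamma_nS_n\to0$. Condition (S2) holds for every square-summable sequence, and for nonincreasing sequences it reads $\sum_n\gamma_n^3<\infty$. Since $q$ can always be lowered, the proofs take $q\in(2,3]$ under (S1) and $q=2$ under (S2).

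## 3 Recurrence of SMD

We first show that SMD keeps returning to the vicinity of $\mathcal X^*$, and that little noise accumulates between returns.

**Definition 3.1** ([8, 18]). The *Fenchel coupling* is $F(x,y)=h(x)+h^*(y)-\langle y,x\rangle$, where $h^*(y)=\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\}$.

**Lemma 3.2.** *For all $x\in\mathcal X$ and $y,y'\in\mathbb R^d$:*

1. $F(x,y)\ge\frac K2|Q(y)-x|^2$.
2. $F(x,y')\le F(x,y)+\langle y'-y,Q(y)-x\rangle+\frac1{2K}|y'-y|^2$.
3. $\langle y'-y,Q(y')-Q(y)\rangle\ge K|Q(y')-Q(y)|^2$. *In particular, $Q$ is $1/K$-Lipschitz.*

Parts 1 and 2 are [18, Lemma 3.2]. Part 3 follows from part 1, because its left side equals $F(Q(y),y')+F(Q(y'),y)$.

*Remark 3.1.* Regularity in [18] means that $Q(y_n)\to x$ implies $F(x,y_n)\to0$. Take $h=\frac12|\cdot|^2$ on the unit disc. For $y=R(\cos\theta,\sin\theta)$ with $R\ge1$, we have $F(e_1,y)=R(1-\cos\theta)$. With $\theta=1/n$ and $R=n^3$, we get $Q(y_n)\to e_1$ but $F(e_1,y_n)\to\infty$. So the Euclidean regularizer need not be regular, contrary to footnote 6 of [18].

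Fix $\varepsilon>0$ and let $I_n=\mathbf 1\{g(X_n)\ge g^*+\varepsilon\}$. An *excursion* is an integer interval $[l,n]$ on which $I_k=1$.

**Theorem 3.3.** *Let (Opt) be coherent at some point, and let Assumptions 1–3 hold. Then, almost surely:*

1. *$I_n=0$ infinitely often.*
2. $\sum_n\bar\gamma_n^{\,q-1}\gamma_nI_n<\infty$.
3. *$\sum_{k=l}^n\gamma_k^2\to0$ as $l\to\infty$, uniformly over excursions $[l,n]$.*

## 4 Global Convergence Results

### 4.1 Deterministic Descent

With exact gradients and small steps, lazy updates never increase the objective (see [1] and the references there). We need a version that allows gradient errors. The error must enter quadratically.

**Lemma 4.1.** *Under Assumption 1, let $0<\gamma\le K/L$ and $y^+=y-\gamma(\nabla g(Q(y))+e)$. Then*

$$g(Q(y^+))\le g(Q(y))+\frac{\gamma}{2K}|e|^2.$$

*Proof.* Let $\Delta=Q(y^+)-Q(y)$. Lemma 3.2(3) gives $\langle\nabla g(Q(y)),\Delta\rangle\le|e||\Delta|-K|\Delta|^2/\gamma$. By smoothness, $g$ increases by at most

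$$|e||\Delta|-\Big(\frac K\gamma-\frac L2\Big)|\Delta|^2\le|e||\Delta|-\frac{K}{2\gamma}|\Delta|^2\le\frac\gamma{2K}|e|^2.\qquad\blacksquare$$

### 4.2 Stochastic Almost Sure Convergence

**Theorem 4.2.** *Let (Opt) be coherent at some point, and let Assumptions 1–3 hold. For every regularizer and every $Y_1$, almost surely,*

$$\limsup_{n\to\infty}\,\big(g(X_n)-g^*\big)\le\frac{\|\nabla g\|_\infty}{K}\,\limsup_{n\to\infty}\gamma_n|U_n|.$$

*In particular, $\operatorname{dist}(X_n,\mathcal X^*)\to0$ almost surely on the event $\{\gamma_nU_n\to0\}$.*

**Corollary 4.3.** *Let (Opt) be coherent at some point, and let Assumptions 1 and 2 hold. For every regularizer, $\operatorname{dist}(X_n,\mathcal X^*)\to0$ almost surely in each of these cases:*

1. $\sum_n\gamma_n^2<\infty$.
2. *$\gamma_n=o(n^{-1/3})$ and $\sum_n\gamma_n^q<\infty$. The latter is automatic if $q>3$.*
3. *$\gamma_n=O(n^{-1/2})$, in the i.i.d. model with $\mathbb E\sup_x|\nabla G(x;\xi)|^2<\infty$.*

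*Proof.* Assumption 3 holds in each case. In cases 1 and 2, $\sum_n|\gamma_nU_n|^r$ has finite mean for $r=2$ and $r=q$ respectively. In case 3, the Borel–Cantelli lemma gives $n^{-1/2}\sup_x|\nabla G(x;\xi_n)|\to0$. Thus $\gamma_nU_n\to0$ almost surely. ∎

Case 1 is the main theorem of [18] without its regularity assumption.

*Remark 4.1.* The condition $\gamma_nU_n\to0$ cannot be dropped. For $g=h=x^2/2$ on $[-1,1]$, convergence of $X_n$ to $0$ forces $Y_n\to0$, and hence $\gamma_nU_n\to0$ for any bounded step-sizes.

*Remark 4.2.* The proof of Theorem 4.2, given in Appendix C, has three steps.

1. We form an exponentially weighted sum $Z_n$ of the noise received during excursions. Removing such a sum from the iterates is a classical device [16].
2. Theorem 3.3 implies that $Z_n\to0$, and that $\sum_k\gamma_k|Z_k|^2$ is small over any late excursion.
3. During an excursion, $Y_n+Z_n$ performs mirror descent with gradient error $O(|Z_n|)$. By Lemma 4.1, the objective can rise by only $o(1)$.

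An excursion that starts at step $l$ has total step-size $O(S_l)$, so the objective can rise by about $\gamma_lS_l$. For $\gamma_l=l^{-a}$ with $a<1/2$, this is of order $l^{1-3a}$. This is the source of the exponent $1/3$.

### 4.3 Sharpness of the Step-Size Condition

**Theorem 4.4.** *There is a finite-dimensional, variationally coherent problem that satisfies Assumption 1 and has the following property, with $h=\frac12|\cdot|^2$ and $Y_1=0$. Let $\gamma_n$ be nonincreasing with $\gamma_n\to0$.*

1. *If $\limsup_n n\gamma_n^3>0$, there is a uniformly bounded martingale difference noise for which $\limsup_n\operatorname{dist}(X_n,\mathcal X^*)>0$ almost surely.*
2. *If $\limsup_n n\gamma_n^3=\infty$, the same failure occurs in the i.i.d. model with $G(x;\xi)=g(x)+\xi\Phi(x)$, where $\xi$ is a uniform sign and $\Phi$ is $C^1$.*

Corollary 4.3, Theorem 4.4 and, for non-vanishing steps, Remark 4.1 with $U_n=\pm1$ give an exact criterion.

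**Corollary 4.5.** *Let $\gamma_n$ be nonincreasing with $\sum_n\gamma_n=\infty$. Then SMD converges almost surely to $\mathcal X^*$ for every variationally coherent problem satisfying Assumption 1, every regularizer, every initial point and every bounded martingale difference noise if and only if $\gamma_n=o(n^{-1/3})$.*

*Remark 4.3.* The construction, given in Appendix D, has three blocks of variables.

1. The first lies in a disc. Its Fenchel coupling can be very large near the solution, as in Remark 3.1.
2. Noise in the second, a scalar, increases this coupling.
3. The third moves on a network of critical points with different critical values, in the spirit of Whitney's example [17]. Noise carries it along the network, which shifts the phase of a ripple in the objective on the disc.

Each shift lets the first variable slide downhill and away from the solution, as in a Brownian ratchet [13]. Shifting takes time, which uses up the coupling. Enough coupling can be stored precisely when $\gamma_n\ne o(n^{-1/3})$.

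*Remark 4.4.* As in [18], convergence here means convergence to the set $\mathcal X^*$. In Theorem 4.4, the noise depends on the schedule, and $\nabla\Phi$ is continuous but need not be Lipschitz, which the model of [18] allows. When $0<\limsup_n n\gamma_n^3<\infty$, we prove failure for martingale noise only, and leave the i.i.d. model open.

---

# Supplementary Material

## A Martingale Convergence and Extension Theorems

We use four classical results.

**Theorem A.1** (Robbins–Siegmund [14]). *Let $a_n,b_n,c_n\ge0$ be adapted, with $\mathbb E_na_{n+1}\le a_n-b_n+c_n$. Then $\sum_nb_n<\infty$ almost surely on $\{\sum_nc_n<\infty\}$.*

**Theorem A.2** (Chow; [5, Theorem 2.17]). *Let $\Delta_n$ be martingale differences and $r\in[1,2]$. Then $\sum_n\Delta_n$ converges almost surely on $\{\sum_n\mathbb E_n|\Delta_n|^r<\infty\}$.*

**Theorem A.3** (Assouad [2], applied to the circle). *Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with arc distance $d_{\mathbb T}$. There are a constant $C_\Gamma$ and a map $\Gamma$ from $\mathbb T$ into a finite-dimensional Euclidean space such that*

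$$d_{\mathbb T}(s,s')^{1/2}\le|\Gamma(s)-\Gamma(s')|\le C_\Gamma\, d_{\mathbb T}(s,s')^{1/2}.$$

**Theorem A.4** (Whitney extension; [15, Chapter VI]). *Let $f:E\to\mathbb R$ and $v:E\to\mathbb R^k$ be bounded on $E\subset\mathbb R^k$. Suppose that, for all $w,w'\in E$,*

$$|v(w)-v(w')|\le C|w-w'|,\qquad|f(w')-f(w)-\langle v(w),w'-w\rangle|\le C|w-w'|^2.$$

*Then $f$ extends to a function on $\mathbb R^k$ whose gradient is Lipschitz and equals $v$ on $E$.*

## B Recurrence of SMD

*Proof of Theorem 3.3.* Let the problem be coherent at $p$. By compactness, there is $c>0$ with $\langle\nabla g(X_n),X_n-p\rangle\ge cI_n$. Put $F_n=F(p,Y_n)\ge0$ and $V_n=\nabla g(X_n)+U_n$. Lemma 3.2 gives

$$F_{n+1}\le F_n-c\gamma_nI_n-\gamma_n\langle U_n,X_n-p\rangle+\frac{\gamma_n^2}{2K}|V_n|^2. \tag{B.1}$$

Hence, for a constant $C$,

$$\mathbb E_nF_{n+1}\le F_n-c\gamma_nI_n+C\gamma_n^2. \tag{B.2}$$

**1.** Take any $l$ with $C\bar\gamma_l\le c/2$, and let $\nu$ be the first $n\ge l$ with $I_n=0$. By (B.2), $\frac c2\,\mathbb E\sum_{l\le n<\nu}\gamma_n\le\mathbb EF_l<\infty$. Since $\sum_n\gamma_n=\infty$, we get $\nu<\infty$ almost surely.

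**2.** We have $\sum_n\bar\gamma_n^{\,q-1}\gamma_n^2<\infty$. Under (S2) this is the hypothesis. Under (S1), it follows from the two facts

$$\bar\gamma_nS_n\le\sup_{k\ge n}\gamma_kS_k\to0,\qquad\sum_n\gamma_n^2/S_n^{\,r}<\infty\quad(r>1), \tag{B.3}$$

the second by comparison with $\int s^{-r}\,ds$. Multiply (B.2) by the nonincreasing weight $\bar\gamma_n^{\,q-1}$ and apply Theorem A.1 to $\bar\gamma_n^{\,q-1}F_n$.

**3.** Under (S2), part 2 gives $\sum_n\gamma_n^2I_n<\infty$, which suffices. Under (S1), consider the martingale differences

$$\gamma_n\langle U_n,X_n-p\rangle\qquad\text{and}\qquad\gamma_n^2\big(|V_n|^2-\mathbb E_n|V_n|^2\big).$$

After division by $S_n$, each has an almost surely convergent sum. This follows from (B.3) and Theorem A.2, with $r=2$ and $r=q/2$ respectively, since $\gamma_n^q=O(\gamma_n^2)$. Summation by parts shows that the undivided partial sums are $O(S_n)$. Summing (B.1) therefore gives a finite random $\Lambda$ such that $\sum_{k\le n}\gamma_kI_k\le\Lambda S_n$ for all $n$.

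For an excursion $[l,n]$, it follows that

$$\sum_{k=l}^n\gamma_k\le\Lambda S_l+\Lambda\bar\gamma_l\sum_{k=l}^n\gamma_k.$$

Once $\Lambda\bar\gamma_l\le1/2$, the left side is at most $2\Lambda S_l$. Thus $\sum_{k=l}^n\gamma_k^2\le2\Lambda\bar\gamma_lS_l\to0$. ∎

## C Global Convergence Results

*Proof of Theorem 4.2.* Fix $\varepsilon>0$, and choose $n_0$ with $\bar\gamma_{n_0}\le\min\{1,K/L\}$.

**1. The filtered noise.** Define

$$Z_{n_0}=0,\qquad Z_{n+1}=(1-\gamma_n)Z_n+\gamma_nI_nU_n.$$

Then

$$|Z_{n+1}|^2\le(1-\gamma_n)|Z_n|^2+\sigma^2\gamma_n^2I_n+\Delta_n+\Delta_n', \tag{C.1}$$

with martingale differences

$$\Delta_n=2\gamma_n(1-\gamma_n)I_n\langle Z_n,U_n\rangle,\qquad\Delta_n'=\gamma_n^2I_n\big(|U_n|^2-\mathbb E_n|U_n|^2\big).$$

**2. Its size.** Since $q\le3$, Theorem 3.3(2) gives $\sum_n\bar\gamma_n\gamma_n^2I_n<\infty$. Multiply (C.1) by $\bar\gamma_n$ and apply Theorem A.1 to $\bar\gamma_n|Z_n|^2$. This yields $\sum_n\gamma_n^2|Z_n|^2<\infty$, so $\sum_n\Delta_n$ converges by Theorem A.2.

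Theorem 3.3(2) also gives $\sum_n\gamma_n^qI_n<\infty$. So $\sum_n\Delta_n'$ converges, by Theorem A.2 with $r=q/2$. Therefore $r_n=\sum_{k\ge n}(\Delta_k+\Delta_k')\to0$ almost surely.

By (C.1), the sequence $a_n=|Z_n|^2+r_n$ satisfies

$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_n(r_n+\sigma^2\gamma_n).$$

As $\sum_n\gamma_n=\infty$, we get $\limsup_na_n\le0$, and so $Z_n\to0$. Now sum (C.1) over an excursion $[l,n]$ and use Theorem 3.3(3):

$$\sum_{k=l}^n\gamma_k|Z_k|^2\le|Z_l|^2+r_l-r_{n+1}+\sigma^2\sum_{k=l}^n\gamma_k^2\longrightarrow0, \tag{C.2}$$

uniformly as $l\to\infty$.

**3. The height of an excursion.** Put $\tilde Y_k=Y_k+Z_k$ and $\tilde X_k=Q(\tilde Y_k)$, so that $|\tilde X_k-X_k|\le|Z_k|/K$. When $I_k=1$,

$$\tilde Y_{k+1}=\tilde Y_k-\gamma_k\big(\nabla g(\tilde X_k)+e_k\big),\qquad e_k=\nabla g(X_k)-\nabla g(\tilde X_k)+Z_k.$$

Here $|e_k|\le(1+L/K)|Z_k|$.

Given a large $n$ with $I_n=1$, let $[l,n]$ be the longest excursion that ends at $n$. By Theorem 3.3(1), $l\to\infty$ with $n$. Lemma 4.1, (C.2) and $Z_k\to0$ give $g(X_n)\le g(X_l)+o(1)$. Since $I_{l-1}=0$,

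$$g(X_l)\le g^*+\varepsilon+\frac{\|\nabla g\|_\infty}{K}\,\gamma_{l-1}\big(\|\nabla g\|_\infty+|U_{l-1}|\big).$$

If $I_n=0$, then $g(X_n)<g^*+\varepsilon$ by definition. Take the upper limit in $n$, and then let $\varepsilon\downarrow0$ along a sequence. The statement about distances follows from compactness. ∎

## D Sharpness of the Step-Size Condition

We construct the problem in D.1 and D.2, and describe its dynamics in D.3 and D.4. We produce one excursion in D.5 and prove Theorem 4.4 in D.6. The letter $C$ denotes constants that depend only on the problem.

### D.1 A network of tracks

Consider the graph with vertices $\alpha=(j,i)$, where $j\ge2$ is the *level* and $0\le i<4^j$. Join $(j,i)$ to $(j,\,i+1\bmod4^j)$ and to $(j+1,4i)$.

Give $\alpha$ the *phase* $s_\alpha=2\pi i4^{-j}\in\mathbb T$, the *scale* $\rho_\alpha=2^{-j}$, and the *color* $(j\bmod M,\ i\bmod M)$. Here $M$ is a power of $4$, fixed below. With $\Gamma$ from Theorem A.3, place $\alpha$ at

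$$w_\alpha=\big(\Gamma(s_\alpha),\ \rho_\alpha,\ \rho_\alpha\mathbf e_{\mathrm{color}(\alpha)}\big),$$

where the $\mathbf e$'s are the standard basis vectors of $\mathbb R^{M^2}$. Distinct vertices have distinct positions, and

$$|e^{\mathrm is_\alpha}-e^{\mathrm is_\beta}|\le d_{\mathbb T}(s_\alpha,s_\beta)\le|w_\alpha-w_\beta|^2. \tag{D.1}$$

The scale of an edge $\{\alpha,\beta\}$ is $\rho=\max\{\rho_\alpha,\rho_\beta\}$. Its length $\ell=|w_\alpha-w_\beta|$ is at most $C_1\rho$, with $C_1$ independent of $M$. Fix $M>64(3C_1+1)^2$.

The *track* of the edge is the segment

$$w=(1-\lambda)w_\alpha+\lambda w_\beta,\qquad-\tfrac12\le\lambda\le\tfrac32.$$

Let $\psi(\lambda)=\frac12\operatorname{dist}(\lambda,[0,1])^2$. Let $\eta(\lambda)=3\lambda^2-2\lambda^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right.

**Lemma D.1.** *There are a real function $\Psi$ and a complex function $\Theta$ on the ambient space, both with Lipschitz gradients, such that on every track*

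$$\Psi=\ell^2\psi(\lambda),\qquad\Theta=(1-\eta(\lambda))e^{\mathrm is_\alpha}+\eta(\lambda)e^{\mathrm is_\beta},$$

*and the gradients of $\Psi$, $\operatorname{Re}\Theta$ and $\operatorname{Im}\Theta$ are parallel to the track.*

*Proof.* For $w$ on a track, let $\hat w$ be the nearer of $w_\alpha$ and $w_\beta$. Put $r=|w-\hat w|=\ell\min\{|\lambda|,|1-\lambda|\}$. We claim that points $w,w'$ on different tracks satisfy

$$r+r'\le16C_1|w-w'|. \tag{D.2}$$

Let the two scales be $\rho\ge\rho'$. Since $r+r'\le C_1\rho$, we may assume that $|w-w'|<\rho/16$.

On a track of scale $\rho$, the scale coordinate lies in $[\rho/4,5\rho/4]$. Hence $\rho'\ge\rho/4$, and all vertices of the two edges have scales in $[\rho/8,\rho]$. Their mutual distances are at most $(3C_1+1)\rho$, so by (D.1) their phases differ by at most $(3C_1+1)^2\rho^2$. Two distinct such vertices of the same color would have the same level, and phases at least $2\pi M\rho^2/64$ apart. The choice of $M$ rules this out.

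Each edge therefore has a vertex whose color occurs at no other vertex of the two edges. Comparing that color coordinate gives $|w-w'|\ge\frac\rho8\min\{|\lambda|,|1-\lambda|\}$, and likewise for $\lambda'$. This proves (D.2). In particular, tracks meet only at common vertices.

Let $f$ be one of the three prescribed real functions. Let $v$ be its derivative along the track, viewed as a vector parallel to the track. Both are independent of the orientation of the edge. They are consistent at vertices, where $v=0$.

By (D.1), $v$ is $6$-Lipschitz on each track. This gives the conditions of Theorem A.4 within a track, together with $|v(w)|\le6r$ and $|f(w)-f(\hat w)|\le3r^2$. Across tracks, (D.1) and (D.2) give

$$|v(w)|+|v(w')|\le C|w-w'|,\qquad|f(w)-f(w')|\le3r^2+3r'^2+|\hat w-\hat w'|^2\le C|w-w'|^2.$$

So Theorem A.4 applies. ∎

Translate the construction so that $0$ is a vertex. Let $\mathcal W$ be a closed ball that contains all tracks.

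### D.2 The objective

Let $\mathbb D$ be the closed unit disc, and write $x=(b,z,w)\in\mathcal X=\mathbb D\times[-1,1]\times\mathcal W$. Put $u=1-b_1$, so that $b_2^2\le2u$. For $u>0$, define

$$\varphi=\frac{b_2}u,\qquad\chi=\frac{1-|b|^2}{2u}=1-\frac{u^2+b_2^2}{2u}\in[0,1],\qquad\zeta=\frac{u^2z^2}{u^2+z^2}.$$

With $B=1+\max_{\mathcal W}|\Psi|+\max_{\mathcal W}|\Theta|$, let

$$H=B+\Psi(w)+\operatorname{Im}\big(e^{\mathrm i\varphi}\,\overline{\Theta(w)}\big)\in[1,2B].$$

At a vertex of phase $s$, we have $H=B+\sin(\varphi-s)$. Fix an integer $m\ge40$ with $m\ge1+\operatorname{diam}(\mathcal W)\sup|\nabla_wH|$. The objective is

$$g=u^mH+z^2+\chi\zeta\quad(u>0),\qquad g=z^2\quad(u=0).$$

**Lemma D.2.** *This problem satisfies Assumption 1 and is variationally coherent, with $\mathcal X^*=\{e_1\}\times\{0\}\times\mathcal W$. Moreover,*

$$\langle\nabla g(x),x-x^*\rangle\ge u^m+z^2\qquad(x\in\mathcal X,\ x^*\in\mathcal X^*), \tag{D.3}$$

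$$|\nabla(u^mH)|\le Cu^{m-2},\qquad|\nabla(\chi\zeta)|\le C\min\{u,|z|\}. \tag{D.4}$$

*Proof.* On the convex set $\mathcal X\cap\{u>0\}$, derivatives of order $k=1,2$ are $O(u^{-k-1})$ for $\varphi$ and $O(u^{-k})$ for $\chi$. Also, $\zeta/u$ and $|\nabla\zeta|$ are $O(\min\{u,|z|\})$. The Hessian of $\zeta$ is bounded, because $\zeta$ is homogeneous of degree 2 in $(u,z)$.

The product rule now gives (D.4), and shows that $u^mH+\chi\zeta$ has a Lipschitz gradient on this set. That function and its gradient tend to $0$ as $u\to0$, so Assumption 1 holds. The formula for $\mathcal X^*$ follows from $g\ge u^m+z^2$.

Let $\mathcal E=u\partial_u+b_2\partial_{b_2}+z\partial_z$. Then $\mathcal E\varphi=0$, $\mathcal E\chi=\chi-1$ and $\mathcal E\zeta=2\zeta$. Hence, for $u>0$,

$$\langle\nabla g(x),x-x^*\rangle=mu^mH+2z^2+(3\chi-1)\zeta+u^m\langle\nabla_wH,w-w^*\rangle.$$

Since $\zeta\le z^2$, the choice of $m$ gives (D.3), which extends to $u=0$ by continuity. Finally, $\nabla g=0$ on $\mathcal X^*$. ∎

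### D.3 One step of the dynamics

Let $\xi_n$ be i.i.d. uniform signs. The noise will have the form $-\gamma_nU_n=\xi_nk_n$, where the *kick* $k_n$ is determined by the earlier signs. We drop the index $n$ and mark next values by $+$.

*Time* means accumulated step-size $\sum\gamma$. *Internal time* means $\sum\tau$, where $\tau=\gamma u^m$.

We assume $\gamma\le\gamma_*$, where $\gamma_*$ is so small that

$$\tau\le10^{-5},\qquad\gamma\le\min\{\tfrac14,B^{-2}\},\qquad\gamma\|\nabla g\|_\infty\le\tfrac14,\qquad\gamma|\nabla g|^2\le u^m+z^2. \tag{D.5}$$

The last requirement can be met because of (D.4).

Call a dual state $Y=(y,z,w)$ *admissible* if $|z|\le1$ and $w$ lies on a track. Its primal image is $(b,z,w)$, with $b=y/\max\{1,|y|\}$. A step without a kick gives

$$z^+=(1-\omega\gamma)z,\qquad\lambda^+=\lambda-\tau\big(\psi'(\lambda)+\kappa\eta'(\lambda)\big), \tag{D.6}$$

where $\omega\in[2,4]$ and, by (D.1), $|\kappa|\le1$. Each of the intervals $[-\frac12,0]$, $[0,1]$ and $[1,\frac32]$ is invariant. So $w$ stays on its track, and it does not move if it is at a vertex. While $z$ receives no kicks, $\sum\gamma|z|$ is at most half the initial value of $|z|$.

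Put $\theta_*=1/(500mB)$ and $u_*=1-\cos\theta_*$. An admissible state is *on the rim* if $y=R(\cos\theta,\sin\theta)$ with $R\ge1$ and $0<\theta\le2\theta_*$. There,

$$u=1-\cos\theta=\frac{2}{1+\varphi^2},\qquad\frac{d\varphi}{d\theta}=-\frac1u.$$

The *charge* $J=|y|-y_1=Ru$ is the Fenchel coupling of the disc.

**Lemma D.3.** *From a state on the rim, if $y$ receives no kick, then*

$$R^+\ge R-C\gamma u^{m-2},\qquad\gamma\zeta-2mB\tau\le J^+-J\le\gamma\zeta,\qquad|\theta^+-\theta|\le\frac{2B\tau}J.$$

*Suppose also that $w$ is at a vertex of phase $s$. If $\cos(\varphi-s)\ge\frac12$, then $\theta^+-\theta\ge\tau/(8J)$. If $\cos(\varphi-s)\le-\frac12$, then $\theta^+\le\theta$.*

*Proof.* On the unit circle, $\chi=0$ and its outward derivative is $-1/u$. The radial component of $y^+$ is therefore

$$R^\parallel=R+\gamma\zeta/u-\gamma\partial_r(u^mH).$$

This gives the first bound. The tangential component is

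$$R^\perp=\gamma u^{m-1}(\partial_\varphi H-mH\sin\theta).$$

Here $mH\sin\theta\le\frac14$, and the bracket has absolute value at most $B$. By (D.5), $R^\parallel\in[\frac34R,\frac54R]$ and $|R^\perp|\le\frac14$. Thus $\theta^+-\theta=\arctan(R^\perp/R^\parallel)$ equals $\frac\tau J(\partial_\varphi H-mH\sin\theta)$ times a factor in $[\frac12,2]$. All the claims about $\theta$ follow.

Finally,

$$R^\parallel-y_1^+=J-\gamma\langle\nabla_bg,b-e_1\rangle=J+\gamma\zeta-m\tau H,$$

and $0\le R^+-R^\parallel\le(R^\perp)^2\le\tau$. This gives the bounds on $J^+$. ∎

### D.4 Three uses of the noise

Fix a small $D>0$. We allow only kicks with

$$|k|\le\sqrt{D\gamma}. \tag{D.7}$$

From now on, $O(\cdot)$ and $o(\cdot)$ refer to $D\to0$. They may depend on a fixed initial state, but they are uniform over non-summable step-sizes $\gamma\le\gamma_*$.

**Hopping.** Let $w$ lie on the track from $\alpha$ to $\beta$, oriented so that $\lambda\le1$. Let $\tilde\lambda\le1$ be the kick-free update (D.6). If $\lambda<-\frac14$, apply no kick. Otherwise, kick along the track so that

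$$\lambda^+=\tilde\lambda+\xi\min\{\sqrt\tau,\,1-\tilde\lambda\}.$$

The *hop* ends when $\lambda=1$ exactly. This rule keeps $\lambda$ in $[-\frac12,1]$. It obeys (D.7) whenever $\ell^2u^m\le D$. Successive hops carry $w$ along any route in the graph.

**Lemma D.4.** *Suppose that $u$ stays bounded away from $0$. Let $A_0=2e^{13}+1$. For every integer $N\ge4r$, a route of $r$ hops is completed within internal time $A_0N$ with conditional probability at least $1-e^{-N/8}$.*

*Proof.* Let $V(\lambda)=e^{8\lambda}+\mathbf 1\{\lambda=1\}$. We have $|\tilde\lambda-\lambda|\le2\tau$. For $\lambda<1$, there are three cases.

- If $\lambda<-\frac14$, then $\lambda^+\ge\lambda+\tau/4$. So $V^+-V\ge2e^{-4}\tau$.
- If the amplitude is $\sqrt\tau$, then $\mathbb E_nV^+\ge V(1-16\tau)(1+32\tau)\ge V(1+8\tau)$.
- If the amplitude is $1-\tilde\lambda$, the hop ends with probability at least $\frac12$. By convexity, $\mathbb E_nV^+\ge V-16e^8\tau+\frac12\ge V+\tau$.

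Thus $\mathbb E_nV^+-V\ge e^{-4}\tau$ in every case. By optional stopping, the expected remaining internal time of a hop is at most $e^4(e^8+1)\le e^{13}$, from any position.

Divide the steps into blocks of internal length between $2e^{13}$ and $A_0$. By Markov's inequality, each block completes a hop with conditional probability at least $\frac12$, unless the route is already finished. The failure probability is therefore at most $\mathbb P(\mathrm{Bin}(N,\frac12)<N/4)\le e^{-N/8}$. ∎

**Charging.** Start with $|z|\le2\sqrt D$. Kick $z$ by $\sqrt{D\gamma}$ if $z^2\le D$, and apply no kick otherwise. This preserves $|z|\le2\sqrt D$.

**Lemma D.5.** *Fix a time horizon of order $O(D^{-2})$. With probability $1-o(1)$, the following holds at every elapsed time $t$ within the horizon, as long as $u$ has stayed at least $2\sqrt D$:*

$$\sum\gamma\zeta\ge\frac{Dt}{20}-D^{-1/8}.$$

*Proof.* Whether or not there is a kick, $k^2\ge\gamma(D-z^2)$. Hence

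$$(z^+)^2-z^2\ge D\gamma-9\gamma z^2+2(1-\omega\gamma)zk\xi.$$

The last terms are martingale differences, with conditional variances at most $4D^2\gamma$. Their total variance over the horizon is $O(1)$. By Doob's inequality, all their partial sums exceed $-D^{-1/8}$ with probability $1-o(1)$. On that event, $9\sum\gamma z^2\ge Dt-D^{-1/8}-4D$. Finally, $\zeta\ge z^2/2$ whenever $|z|\le u$. ∎

**Climbing.** The next lemma spends charge to increase $u$.

**Lemma D.6.** *There is a constant $A$, depending only on the problem, with the following property. Start on the rim with $u=u_0\ge D$ and $J=J_0$, and let $u_0<u_1\le u_*$. Assume that:*

- *(a) the track of $w$ is $O(1)$ edges from level 2, and $C_1^2(4u_0)^m\le D$;*
- *(b) $uJ_0\ge\max\{D^{-1/8},\,Au^m/D\}$ for all $u\in[u_0,u_1]$.*

*Then kicks to $w$ obeying (D.7) lead, with probability $1-o(1)$ and within time $J_0(2/u_0)^m$, to a state on the rim with $u\in[u_1,2u_1]$, $J\in[J_0/2,2J_0]$ and $w$ at a vertex. This vertex has level 2 if $C_1^2(4u_1)^m\le D$.*

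*Proof.* We proceed in rounds, and stop after the first round that ends with $u\ge u_1$. Let $\bar u,\bar\theta,\bar\varphi$ be the values at the start of a round, and put

$$T=\frac{\bar uJ_0}{100B}.$$

Let $j\ge2$ be the least integer with $C_1^24^{-j}(4\bar u)^m\le D$. Hop to the vertex of level $j$ whose phase is nearest to $\bar\varphi$, and then stop kicking. If this takes more than internal time $T/(400B)$, declare failure. The round ends when its internal time reaches $T$. By (b), $T\ge1$, so its internal length is at most $2T$.

*Progress in a round.* Suppose for now that $J\in[J_0/2,2J_0]$. Then $R=J/u\ge1$, and Lemma D.3 gives $|\theta-\bar\theta|\le8BT/J_0=0.08\,\bar u$ throughout the round. So the state stays on the rim, with

$$u\in[\bar u/2,2\bar u],\qquad|\varphi-\bar\varphi|\le0.16.$$

The chosen phase $s$ is within $\pi/16$ of $\bar\varphi$. Hence $\cos(\varphi-s)\ge\frac12$ once the hops are done. A successful round therefore increases $\theta$ by at least

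$$\frac{T/2}{16J_0}-\frac{4B}{J_0}\cdot\frac T{400B}\ge\frac T{50J_0}. \tag{D.8}$$

*The charge stays in range.* Every round starts with $\bar\theta<\theta_*$. By (D.8), the earlier rounds have used internal time at most $100J_0\theta_*$. The current round uses at most $2T\le J_0\theta_*$. So $J$ has lost at most $202mB\theta_*J_0<J_0/2$, and it has gained at most $\sum\gamma z^2\le1$. Induction on the steps shows that $J\in[J_0/2,2J_0]$ until we stop or fail.

The total internal time is at most $J_0$, and $u\ge u_0/2$ throughout. This gives the time bound.

*The kicks are allowed.* In the first round, (a) gives $j=2$ and $\ell^2u^m\le D$ on every track. The route has length $O(1)$.

In later rounds, $j$ is nondecreasing. We move from the previous level directly to level $j$, and then around that level. During the round, $u$ is at most four times the previous value of $\bar u$. So $\ell^2u^m\le D$ on every track used. The route has at most $j+4^j\le C(1+\bar u^m/D)$ edges.

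*Failure is unlikely.* Let $N=\lfloor T/(400BA_0)\rfloor$. By (b), if $A$ is large and $D$ is small, then $N$ is at least four times the route length, and $N\ge D^{-1/8}/C$. By Lemma D.4, a round fails with conditional probability at most $\exp(-D^{-1/8}/C)$. By (D.8), there are $O(1/u_0)=O(1/D)$ rounds. A union bound completes the proof. ∎

### D.5 One excursion

**Proposition D.7.** *There is a constant $T_*$ with the following property. For every admissible state, there is $D_0>0$ such that, for all $D\le D_0$ and all non-summable step-sizes $\gamma\le\gamma_*$, some kick rule obeying (D.7) reaches $u\ge u_*$ within time $T_*D^{-2}$ with probability at least $1/3$. The rule preserves admissibility for every sequence of signs.*

*Proof.* Put $\delta=D^{1/m}$ and $\theta_1=\delta^{3/4}$. Since $m\ge40$, we have $D\le\delta^{40}$. Fix $c\in(0,1)$ with

$$2mB(4c)^m\le\tfrac1{40},\qquad C_1^2(16c)^m\le1.$$

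The rule has six stages. If a stage fails or exceeds its time bound, we stop kicking. All the kicks used preserve admissibility.

**1. Relax.** Apply no kicks. Lemma 3.2, (D.3) and (D.5) give $\sum\gamma(u^m+z^2)=O(1)$. So, within time $D^{-2}+1$, we reach a state with $u^m+z^2=O(D^2)$. Stop there. At this state, $u=O(\delta^2)$ and $z=O(D)$.

By (D.4) and Hölder's inequality, $y$ has moved by at most

$$C\sum\gamma(u^{m-2}+|z|)=O\big((D^{-2})^{2/m}\big)=O(\delta^{-4}).$$

Writing $a$ for the current value of $y_1$, we have $1-O(\delta^2)\le a=O(\delta^{-4})$ and $y_2=O(a\delta)$.

**2. Reach the rim.** Kick $y_2$ by $\sqrt{D\gamma}$ at each step, and let $W$ be the sum of the signed kicks. Stop when $|W|\ge a\theta_1$, or when time $a^2/D$ has passed. Since $W^2-Dt$ is a martingale, the time limit is reached with probability at most $4\theta_1^2$. By symmetry, we stop with $W\ge a\theta_1$ with probability $\frac12-o(1)$. Any other outcome counts as failure.

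For $y_1>0$, we have $u=\max\{1-y_1,\,1-y_1/|y|\}$. So $u\le\theta_1^2$ for as long as the gradient steps of this stage have displaced $y$ by at most $\delta^2$. While $u\le\theta_1^2$, (D.4) bounds that displacement by

$$C\theta_1^{2(m-2)}(a^2/D+1)+O(D)=O(D^{1/2}\delta^{-11})=o(\delta^2).$$

By induction, both bounds hold throughout the stage. On success, we therefore have

$$\theta=(1+o(1))\theta_1,\qquad R=\frac{y_1}{\cos\theta}\ge1+\frac{\theta_1^2}4,\qquad J=O(\delta^{-4}).$$

This stage takes time $o(D^{-2})$.

**3. First charge.** Charge until $J\ge D^{-1/4}$, allowing time $21D^{-5/4}+1$. While $R\ge1$ and $\theta\in[\theta_1/2,2\theta_1]$, the value of $u$ is of order $\delta^{3/2}$. So the internal time used is $O(D^{1/4})$.

By Lemma D.3 and $J\ge u$, both the decrease of $R$ and the change of $\theta$ are $O(D^{1/4}\delta^{-3})=o(\theta_1^2)$. Hence the conditions on $R$ and $\theta$ persist. By Lemmas D.3 and D.5, the stage succeeds with probability $1-o(1)$. It ends with $J\in[D^{-1/4},D^{-1/4}+1]$.

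**4. First climb.** Apply Lemma D.6 with $u_1=c\delta$. Condition (a) holds because $w$ is still on its initial track and $u_0^m=O(D^{3/2})$. Condition (b) holds because $u_0J_0$ is of order $\delta^{3/2}D^{-1/4}\gg D^{-1/8}$, while $u^m/D\le1$.

This stage takes time $O(D^{-7/4})$. It ends with $u\in[c\delta,2c\delta]$, $J\in[D^{-1/4}/2,\,3D^{-1/4}]$, and $w$ at a vertex of level 2. Let $s$ be the phase of that vertex.

**5. Second charge.** Charge until $J\ge A/D$. The variable $w$ does not move. We work on the event of Lemma D.5, with horizon $40AD^{-2}+1$. We claim that

$$u\in[c\delta/2,\,4c\delta],\qquad J\ge\tfrac14D^{-1/4}+\frac{Dt}{40}. \tag{D.9}$$

Suppose that (D.9) has held so far. Then the state has stayed on the rim, and $2mB\tau\le D\gamma/40$ at each step. Lemmas D.3 and D.5 give the bound on $J$ at the next step.

Moreover, each step changes $\varphi$ by $o(1)$. By Lemma D.3, $\varphi$ cannot increase across an arc on which $\cos(\varphi-s)\ge\frac12$. Nor can it decrease across an arc on which $\cos(\varphi-s)\le-\frac12$. So $\varphi$ stays within $3\pi$ of its initial value, which tends to infinity as $D\to0$. Hence $u=2/(1+\varphi^2)$ changes only by a factor $1+o(1)$. This proves (D.9).

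The stage thus ends within the horizon, with $J\in[A/D,A/D+1]$.

**6. Second climb.** Apply Lemma D.6 with $u_1=u_*$. Condition (a) follows from the choice of $c$. Condition (b) follows from $J_0\ge A/D$ and $c\delta/2\le u\le1$. This stage takes time at most $(A/D+1)(4/c)^m/D$.

All six stages succeed with probability at least $\frac12-o(1)$. For small $D$, their total time is at most $T_*D^{-2}$, where $T_*=2+40A+A(4/c)^m$. ∎

### D.6 Proof of Theorem 4.4

Append to $\mathcal X$ a factor $[-1,1]$, with a coordinate $\mu$ on which $g$ does not depend. This preserves Assumption 1 and variational coherence. We use $\mu$ only in part 2.

**Part 1.** Choose a sequence of integers $N\to\infty$ along which $N\gamma_N^3$ tends to its positive upper limit. Along it, $N\gamma_N\to\infty$.

Pick $N_0$ with $\gamma_{N_0}\le\gamma_*$, and apply no kicks before step $N_0$. Starting from $Y_1=0$, both $z$ and $w$ remain $0$. So $Y_{N_0}$ is admissible.

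Suppose that the kicks have been defined before step $N_i$. Then $Y_{N_i}$ takes finitely many values, all admissible. Choose $N=N_{i+1}\ge2N_i$ in our sequence, and define $D$ by

$$T_*D^{-2}=N\gamma_N/2.$$

Take $N$ so large that Proposition D.7 applies with this $D$ to every possible value of $Y_{N_i}$. Use its rule on steps $N_i,\dots,N-1$. By monotonicity, these steps provide time at least $N\gamma_N/2$. So $u\ge u_*$ occurs in $[N_i,N_{i+1}]$ with conditional probability at least $1/3$.

By the conditional Borel–Cantelli lemma, $\operatorname{dist}(X_n,\mathcal X^*)\ge u_*$ infinitely often, almost surely. On the same block of steps, (D.7) gives

$$|U_n|^2\le\frac D{\gamma_n}\le\frac D{\gamma_N}=\Big(\frac{2T_*}{N\gamma_N^3}\Big)^{1/2}. \tag{D.10}$$

The noise is therefore uniformly bounded.

**Part 2.** Now the bound (D.10) tends to $0$. At step $n$, add a kick of size $\epsilon_n=4^{-n}\min\{1,\gamma_n\}$ to $\mu$. This does not affect the other coordinates, and $\mu_n=\sum_{k<n}\epsilon_k\xi_k$ records the history of signs.

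For a history $\nu=(\xi_1,\dots,\xi_{n-1})$, let $x_\nu$ be the resulting value of $X_n$, and write $U_n=\xi_nv_\nu$. Then $|v_\nu|\to0$ uniformly as $n\to\infty$.

Since $\epsilon_{k+1}\le\epsilon_k/4$, distinct histories of lengths $n-1$ and $n'-1$ have $\mu$-coordinates at least $\frac23\max\{\epsilon_n,\epsilon_{n'}\}$ apart. So the closed balls with centers $x_\nu$ and radii $r_\nu=\epsilon_n/4$ are pairwise disjoint.

Let $\beta$ be a smooth function, supported in the unit ball and equal to $1$ near $0$. Define

$$\Phi(x)=\sum_\nu\langle v_\nu,x-x_\nu\rangle\,\beta\Big(\frac{x-x_\nu}{r_\nu}\Big).$$

The terms have disjoint supports and $C^1$ norms at most $C|v_\nu|\to0$. Hence the series converges in $C^1$, and $\nabla\Phi(x_\nu)=v_\nu$.

Put $G(x;\xi)=g(x)+\xi\Phi(x)$. This function has mean $g$ and bounded, continuous sample gradients. By induction on $n$, SMD with the i.i.d. samples $\nabla G(\cdot\,;\xi_n)$ generates exactly the process constructed above. It therefore fails to converge to $\mathcal X^*$, almost surely. ∎
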